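# One-shot Distributed Learning via Local Risk Summaries: Sharp Limits on Workers and Server Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot distributed learning, each worker reports to a server once. With $m$ workers holding $n$ observations each, the average of the local empirical risk minimizers generally loses the pooled-data mean squared error (MSE) order once $m$ outgrows $n$. Tepavčević, Jakovetić and Savić recently determined how many server observations $p$ repair this for sample-size weighted averaging. One may hope to do much better by letting workers report more, such as Hessians or several fitted models, and by letting the server use any rule.

We determine how much better. In parameter dimension $d$, let the workers report any $D\ge d$ analytic statistics of their empirical risks, and let $\alpha$ be the integer with
$$\binom{d+2\alpha-1}{d}-1\le D<\binom{d+2\alpha+1}{d}-1 .$$
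For smooth strongly convex losses, the pooled-data order $1/(mn+p)$ can be guaranteed if and only if $p+1=\Omega(m/n^{2\alpha-1})$. For polynomially many workers, the minimax MSE has order $1/(mn+p)+1/(n^{2\alpha}(p+1))$. In particular, no set of fewer than $\binom{d+3}{3}-1$ statistics has a better worst-case order than the local minimizer alone, even if it includes the full Hessian. Failure occurs at a fixed distribution that satisfies all assumptions of the earlier paper.

## I. Introduction

When data are spread over many devices, repeated communication can cost more than local training. One-shot protocols avoid this cost by asking each device for a single report. Their weakness is that the reports share a systematic error, which does not average out.

Tepavčević, Jakovetić and Savić [1] study whether data held by the server can compensate. Their model has $m$ workers with $n$ observations each and a server with $p$ more, for a total of $N=mn+p$. If the local bias has order $n^{-\alpha}$, sample-size weighting attains MSE $\mathcal O(1/N)$ up to $m\asymp n^{2\alpha-1}$. Beyond this scale it needs $p=\Omega(m^2/n^{2\alpha-2})$, while ignoring the workers needs $p=\Omega(mn)$. They leave open what other one-shot procedures can achieve.

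In [1], the exponent $\alpha$ is a property of the learning problem, and it typically equals one. Here we treat it as something a protocol can raise by computing more at the workers.

**Key research question.** *How many statistics of the local empirical risks are needed to support $n^{2\alpha-1}$ workers, and how much server data is needed beyond that scale?*

### A. Related work

Zhang et al. [2] prove the bound $\mathcal O((mn)^{-1}+n^{-2})$ for averaging. They improve the second term to $n^{-3}$ by subsampling at the workers. Shamir et al. [3] give lower bounds for one-shot averaging, but not for arbitrary server rules.

The closest lower bound for arbitrary rules is due to Liu and Ihler [4]. They bound the distance between the pooled maximum likelihood estimator and any function of the local ones. Their model is a correctly specified curved exponential family with a fixed number of workers, so the pooled-data order is not at stake.

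Supplementing an estimate with derivatives of the likelihood goes back to Fisher [5]. Local Taylor approximations underlie the one-shot methods of Lin and Xi [6], Jhunjhunwala et al. [7] and Montagnani et al. [8]. Our upper bound uses this idea together with Efron's bootstrap [9]. What we add is its optimal error with server data, and a proof that no other choice of statistics does better.

Salehkaleybar et al. [10] obtain nearly tight rates under a budget of bits. They assume only Lipschitz gradients, whereas our hard losses are polynomials of fixed degree.

Counting smooth real-valued messages follows Abelson [11] and Luo and Tsitsiklis [12], who study exact computation. A dimension count shows that a short report does not determine one worker's risk. We need the stronger statement that the distribution of the reports does not reveal the population minimizer accurately. Our construction is motivated by the classical fact that the cumulants of a smooth function of a sample mean scale like those of a sample mean [13].

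### B. Contributions

- We prove a lower bound for every analytic summary of the local empirical risk and every server rule, including rules that use the raw server data.
- We match it with Taylor summaries of odd order. For odd $k$, supporting $n^k$ workers without server data takes exactly $\binom{d+k}{d}-1$ statistics.
- We find the necessary and sufficient server sample size for every summary size. For local minimizers, with or without Hessians, it is of order $m/n$.

**Paper organization.** Section II defines the protocols, Section III states the results, and Section IV illustrates them. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product, and $\succeq$ for the semidefinite order. The symbols $\mathcal O,\Omega,o,\omega$ refer to $n\to\infty$, and $\asymp$ means equality up to constant factors. Positive constants $c,C$ may change between lines but never depend on $m,n,p$.

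## II. Problem Formulation and Assumptions

Let $\Theta$ be the closed unit ball of $\mathbb R^d$, and let $f(\theta;x)$ be a known measurable loss. For a distribution $Q$, put $F_Q=\mathbb E_Q f(\cdot;X)$. Let $\vartheta(F)$ denote the minimizer of a function $F$ on $\Theta$.

All observations are independent draws from an unknown $P$, and the target is $\theta^*=\vartheta(F_P)$. Worker $i$ has empirical risk and minimizer
$$F_i=\frac1n\sum_{j=1}^n f(\cdot;X_{ij}),\qquad \theta_i=\vartheta(F_i).$$
The server holds $X_{01},\dots,X_{0p}$, with empirical risk minimizer $\theta_0$. We set $\theta_0=0$ if $p=0$.

**Assumption 1 (Smoothness).** For every $r$, $\sup_x\|f(\cdot;x)\|_{C^r(\Theta)}<\infty$.

**Assumption 2 (Strong convexity).** For some $\lambda>0$ and all $x$, $\nabla^2f(\cdot;x)\succeq\lambda I$ on $\Theta$ and $\|\nabla f(0;x)\|\le\lambda/2$.

Assumption 2 gives $\|\vartheta(F_Q)\|\le1/2$ for every $Q$. After rescaling $\theta$, both assumptions hold for ridge-penalized least squares and linear cross-entropy with bounded data. They are stronger than Assumptions 1–3 of [1]. This narrows our upper bound and strengthens our lower bound.

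Let $\mathcal Q_k$ be the space of polynomials on $\mathbb R^d$ of degree at most $k$ without constant term. Its dimension is
$$D_k=\binom{d+k}{d}-1 .$$
For $k\ge2$, define the bounded, convex, open set
$$\mathcal X_k=\{x\in\mathcal Q_k:\ \tfrac12I\prec\nabla^2x\prec2I\text{ on }\Theta,\ \|\nabla x(0)\|<\tfrac14\}.$$
The *polynomial loss of degree $k$* is $f(\theta;x)=x(\theta)$ for $x\in\mathcal X_k$. It satisfies both assumptions, and its empirical risk is the sample mean of the observations.

**Definition 1 (Summary).** A *summary of size $D$* is a sequence of measurable maps $S_n$ from risk functions to $\mathbb R^D$ with the following property. For each $k\ge2$, there are an open ball $O\subset\mathcal X_k$, numbers $\gamma,\varepsilon_0>0$, and a real-analytic map $S:O\times(-\varepsilon_0,\varepsilon_0)\to\mathbb R^D$ such that
$$S_n(a)=S(a,n^{-\gamma})\qquad\text{for all }a\in O\text{ and all large }n .$$

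Some regularity is needed, since one real number can otherwise encode many. We require it only on one ball, and we allow tuning parameters such as $1/n$.

The *Taylor summary of order $k$* consists of $\theta_i$ and the partial derivatives of $F_i$ at $\theta_i$ of orders $2,\dots,k$. It has size $D_k$, and it satisfies Definition 1 by the analytic implicit function theorem.

A *rule* is any measurable, possibly randomized, $\Theta$-valued function
$$\tilde\theta=\tilde\theta\bigl(S_n(F_1),\dots,S_n(F_m),X_{01},\dots,X_{0p}\bigr).$$
It may depend on $m,n,p$ and the loss. This covers workers that send different or randomized functions of their summaries. Thus $D$ counts the distinct statistics used by the whole protocol.

**Definition 2 (Order-optimality, as in [1]).** Given sequences $m(n)\ge1$ and $p(n)\ge0$, a sequence of rules is *order-optimal at $P$* if $\mathbb E_P\|\tilde\theta-\theta^*\|^2=\mathcal O(1/N)$. The constant may depend on $P$.

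## III. Results

Throughout, $\alpha\ge1$ is an integer.

### A. Arbitrary summaries

**Theorem 1 (Lower bound).** *Consider the polynomial loss of degree $2\alpha+1$, any summary of size $D<D_{2\alpha+1}$, and any $\kappa\ge2\alpha$. There is a family $\mathcal P$ of distributions, independent of $m,n,p$ and satisfying Assumptions 1–5 of [1] with bias exponent one, such that:*

1. *For all large $n$, all $m\ge1$, all $p\ge0$ and every rule,*
$$\sup_{P\in\mathcal P}\mathbb E_P\|\tilde\theta-\theta^*\|^2\ge c\left(\frac1N+\frac1{n^{2\alpha}(1+p+mn^{-\kappa})}\right).\tag{1}$$
2. *If $m/(n^{2\alpha-1}(p+1))$ is unbounded, then every sequence of rules fails to be order-optimal at some fixed $P\in\mathcal P$.*

### B. Taylor summaries with a server correction

Let $k=2\alpha-1$. If $k\ge3$, let $T_F(t)$ be the gradient at $t$ of the order-$k$ Taylor polynomial of $F$ about $\vartheta(F)$. If $k=1$, let $T_F(t)=t-\vartheta(F)$. The Taylor summary of order $k$ determines $T_{F_i}$. Define
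$$\bar T=\frac1m\sum_{i=1}^mT_{F_i},\qquad \beta_n(Q)=\mathbb E_Q\,T_{\hat F}\bigl(\vartheta(F_Q)\bigr),$$
where $\hat F$ is the empirical risk of $n$ draws from $Q$. Then $\mathbb E\bar T(\theta^*)=\beta_n(P)$.

The server estimates this mean by $\hat\beta=\beta_n(\hat P)$, where $\hat P$ is its own empirical distribution. It sets $\hat\beta=0$ if $p=0$. With $\bar\theta=m^{-1}\sum_i\theta_i$, it returns a measurable choice of
$$\tilde\theta\in\arg\min\bigl\{\|\bar T(t)-\hat\beta\|:\ t\in\Theta,\ \|t-\bar\theta\|\le\delta\bigr\}.\tag{2}$$
If $p\ge mn$ or $n<n_0$, it returns $\theta_0$ instead. The constants $\delta$ and $n_0$ depend only on the loss and $\alpha$.

**Theorem 2 (Upper bound).** *Under Assumptions 1–2, for all $m,n\ge1$ and $p\ge0$, this rule satisfies*
$$\sup_P\mathbb E_P\|\tilde\theta-\theta^*\|^2\le C\left(\frac1N+\frac1{n^{2\alpha}(p+1)}\right).\tag{3}$$

**Corollary 1 (Server sample-size requirement).** *Let $D_{2\alpha-1}\le D<D_{2\alpha+1}$. The following are equivalent:*

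1. *Every loss satisfying Assumptions 1–2 admits a summary of size $D$ and rules that are order-optimal at every $P$.*
2. *$p+1=\Omega(m/n^{2\alpha-1})$.*

*If $m$ is bounded by a power of $n$, then (3) is the best worst-case MSE order for summaries of size $D$.*

**Corollary 2 (Number of statistics).** *Let $p=0$ and $m\asymp n^s$ with $s>0$. Let $k$ be the smallest odd integer with $k\ge s$. The smallest size $D\ge d$ for which statement 1 of Corollary 1 holds is $\binom{d+k}{d}-1$.*

### C. Implications for one-shot protocols

**Table I. What each summary size achieves.**

| Size $D$ | An optimal summary | Worker scale for $p=0$ | Server size needed above it |
|---|---|---|---|
| $d\le D<D_3$ | Local minimizer | $n$ | $m/n$ |
| $D_3\le D<D_5$ | Taylor, order 3 | $n^3$ | $m/n^3$ |
| $D_{2\alpha-1}\le D<D_{2\alpha+1}$ | Taylor, order $2\alpha-1$ | $n^{2\alpha-1}$ | $m/n^{2\alpha-1}$ |

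The worker scales $n^{2\alpha-1}$ of [1], with integer $\alpha$, are therefore exactly the scales of the best protocols of each size. The steps between them are long. For $d=100$, the local minimizer has 100 coordinates, and adding the Hessian gives 5,150. The first improvement in order occurs at 176,850.

The server requirement of [1] can be reduced considerably. On problems with bias exponent one and $m=n^2$, sample-size weighting needs $p=\Omega(n^4)$, and server-only estimation needs $p=\Omega(n^3)$. With the same worker messages, rule (2) needs only $p=\Omega(n)$. Theorem 1 shows that no rule can guarantee order-optimality with less.

## IV. Insights through Analytical Examples

### A. Minimizer and Hessian for a cubic loss

Let $d=1$, and let workers report $(\theta_i,F_i''(\theta_i))$. Adding $\tau(\theta-\theta_i)^3/3$ to each $F_i$ leaves every report unchanged. It changes the expected gradient at $\theta^*$ by $\tau\,\mathbb E(\theta^*-\theta_i)^2\asymp\tau/n$, so it moves the target by that order.

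The modified risks need not be averages of i.i.d. losses, so this alone gives no lower bound. Lemma B.2 supplies the missing step. An $\mathcal O(\tau)$ change in the density of a single observation reproduces the modification up to any prescribed power of $1/n$. The server cannot reliably detect this change when $\tau\le c/\sqrt{p+1}$.

For the Taylor summary of order $k$, the same calculation involves $\mathbb E(\theta^*-\theta_i)^k=\mathcal O(n^{-\lceil k/2\rceil})$. This explains why orders $2\alpha-1$ and $2\alpha$ give the same rate.

### B. Several full-batch models

Consider models obtained by a fixed number of full-batch gradient steps that stay inside $\Theta$, or by adding ridge penalties of constant weight or weight $1/n$. Any $r$ such models form a summary of size $rd$. If $r<D_3/d=(d^2+6d+11)/6$, no combination of them guarantees order-optimality for $m=\omega(n)$ without server data.

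### C. Quadratic losses and resampling

Theorem 1 is a worst-case statement over losses. For a quadratic loss, the Taylor summary of order two determines $F_i$ up to a constant, so the server recovers the pooled minimizer.

The theorem also concerns only statistics of the empirical risk. The subsampling correction of [2] is not a function of $F_i$, and it supports $n^2$ workers with $d$ numbers. By Corollary 2, matching it from the empirical risk alone takes $D_3\approx d^3/6$ statistics.

## V. Conclusion

The size of a summary determines an integer $\alpha$. The best protocol of that size supports $n^{2\alpha-1}$ workers unaided, and needs on the order of $m/n^{2\alpha-1}$ server observations beyond that scale. Taylor summaries of odd order attain these limits with the fewest statistics.

The order-optimality criterion holds for all growth rates of $m$ and $p$. The exact minimax order is established for polynomially many workers. The dimension and the summary size are fixed throughout.

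## Appendix A. Moments of Sample Means

**Lemma A.1.** *Let $Y_1,Y_2,\dots$ be i.i.d., centered and bounded in a separable Hilbert space, and let $\bar Y$ be the mean of the first $n$. For a bounded $j$-linear map $A$, the expectation $\mathbb EA[\bar Y,\dots,\bar Y]$ is a linear combination of the terms $\mathbb EA[Y_{i_1},\dots,Y_{i_j}]$ with $i_1,\dots,i_j\le j$. The coefficients do not depend on $A$ or the distribution, and they are $\mathcal O(n^{-\lceil j/2\rceil})$. Also, $\mathbb E\|\bar Y\|^j=\mathcal O(n^{-j/2})$.*

*Proof.* Expand, and group the terms by the pattern of equal indices. A term in which some index appears once has mean zero. Every other pattern has $b\le\lfloor j/2\rfloor$ distinct indices and coefficient $n^{-j}n(n-1)\cdots(n-b+1)$. For the last claim, apply this to the $2j$-linear form giving $\|\bar Y\|^{2j}$ and use Jensen's inequality. ∎

**Corollary A.1.** *Let $\bar X$ be the mean of $n$ i.i.d. vectors in a compact convex set $\mathcal K\subset\mathbb R^M$, with mean $\mu$ and covariance $\Lambda$. Suppose that on $\mathcal K$,*
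$$g(a)=g_j(a-\mu)+\mathcal O(\|a-\mu\|^{j+1}),$$
*where $g_j$ is a homogeneous polynomial of degree $j$. Then $\mathbb Eg(\bar X)=\mathcal O(n^{-\lceil j/2\rceil})$. If $j$ is even, then*
$$n^{j/2}\,\mathbb Eg(\bar X)=\mathbb Eg_j(Z)+\mathcal O(n^{-1/2}),\qquad Z\sim\mathcal N(0,\Lambda).$$
*The constants depend only on $j$, $\mathcal K$, and bounds on $g_j$ and the remainder.*

*Proof.* The remainder has expectation $\mathcal O(n^{-(j+1)/2})$. Apply Lemma A.1 to $g_j$. For even $j$, the leading patterns are the pairings, and their sum is the Gaussian moment by Isserlis' formula. ∎

## Appendix B. The Lower Bound

Put $M=D_{2\alpha+1}$ and identify $\mathcal Q_{2\alpha+1}$ with $\mathbb R^M$. Let $O,\gamma,S$ be as in Definition 1 for $k=2\alpha+1$. Fix an integer
$$J\ge M+5+3\kappa .$$
A worker's risk is a sample mean $\bar X$, and $\theta^*=\vartheta(\mu)$ with $\mu=\mathbb EX$. Implicit differentiation gives
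$$\vartheta'(a)y=-\bigl[\nabla^2a(\vartheta(a))\bigr]^{-1}\nabla y(\vartheta(a)),\qquad y\in\mathcal Q_{2\alpha+1}.\tag{B.1}$$
Taking $y$ linear shows that $\vartheta'(a)$ is onto $\mathbb R^d$.

Our base density $\rho_0$ will be an invertible affine image of the density proportional to $(1-\|y\|^2)_+^5$ on $\mathbb R^M$. Its support will be an ellipsoid $\mathcal K\subset O$. Let $\mathcal E$ be the space of polynomials $\eta$ on $\mathbb R^M$ of degree at most $J$ with $\int\eta\rho_0=0$, normed by $\max_{\mathcal K}|\eta|$. For $\|\eta\|\le1/2$, let $P_\eta$ have density
$$\rho_\eta=(1+\eta)\rho_0 .$$
The Gram matrix of the monomials under $\rho_0$ is invertible. Hence any prescribed moments of orders $1,\dots,J$ are those of $h\rho_0$ for a unique $h\in\mathcal E$, which depends linearly on them.

We first find a motion of the empirical risk that preserves the summary and shifts the target.

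**Lemma B.1.** *There are a density $\rho_0$ as above, a closed ball $\mathcal B\subset\mathcal E$ about $0$ of radius at most $1/2$, a unit vector $v$, and smooth vector fields $U=U_{\eta,n}:O\to\mathbb R^M$ such that, for all $\eta\in\mathcal B$ and all large $n$:*

*(a) $S_n'(a)U(a)=0$ for all $a\in O$.*

*(b) Each derivative of $U$, including $U$ itself, is continuous in $(a,\eta)$ and bounded on $\mathcal K$ uniformly in $\eta$ and $n$.*

*(c) $\langle v,\vartheta'(\mu)\,\mathbb EU(\bar X)\rangle\ge cn^{-\alpha}$ under $P_\eta$.*

*(d) $P_\eta$ satisfies Assumptions 1–5 of [1], with bias exponent one.*

*Proof.* *Step 1: the field.* The analytic functions on $O\times(-\varepsilon_0,\varepsilon_0)$ form an integral domain. Since $D<M$, the columns of the Jacobian $\partial_aS$ are dependent over its fraction field. Clearing denominators gives an analytic $V\not\equiv0$ with $(\partial_aS)V=0$. After dividing by a power of $\varepsilon$, we may assume $V(\cdot,0)\not\equiv0$.

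Let $V_i(a)\in\mathcal Q_{2\alpha+1}$ be the coefficient of $\varepsilon^i$ in $V(a,\varepsilon)$. Expand the gradient of this polynomial about $\vartheta(a)$:
$$\nabla[V_i(a)](\vartheta(a)+t)=\sum_{j=0}^{2\alpha}q_{ij}(a,t).$$
Here $q_{ij}$ is analytic in $a$ and is a homogeneous polynomial of degree $j$ in $t$. Some $q_{0j}$ is not identically zero, because $\mathcal Q_{2\alpha+1}$ contains no nonzero constant. Therefore
$$\sigma:=\min\{i\gamma+\lceil j/2\rceil:\ q_{ij}\not\equiv0\}\le\alpha .$$

If some minimizing pair $(i,j)$ has $j$ odd, let $\ell=1$ and let $\mathcal I$ be the set of minimizing pairs with $j$ odd. Otherwise, let $\ell=0$ and let $\mathcal I$ be the set of all minimizing pairs. In both cases, the numbers $j+\ell$ for $(i,j)\in\mathcal I$ are even and distinct. Moreover, whenever $q_{ij}\not\equiv0$,
$$i\gamma+\lceil(j+\ell)/2\rceil\ge\sigma,\quad\text{with equality exactly on }\mathcal I .\tag{B.2}$$

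Fix a pair $(i_0,j_0)\in\mathcal I$. Choose $\mu_0\in O$ and a unit vector $u$ with $q_{i_0j_0}(\mu_0,u)\ne0$. Define
$$U(a)=\langle u,\theta^*-\vartheta(a)\rangle^{\ell}\,V(a,n^{-\gamma}).$$
This field satisfies (a) and (b).

*Step 2: its mean effect.* Put $t=\theta^*-\vartheta(\bar X)$. Taylor expansion in $\varepsilon$ gives
$$\nabla[\mathbb EU(\bar X)](\theta^*)=\sum_{i\gamma\le\sigma}\ \sum_{j=0}^{2\alpha}n^{-i\gamma}\,\mathbb E\bigl[\langle u,t\rangle^\ell q_{ij}(\bar X,t)\bigr]+o(n^{-\sigma}).$$
We have $t=-\vartheta'(\mu)(\bar X-\mu)+\mathcal O(\|\bar X-\mu\|^2)$. So Corollary A.1 applies to each expectation with degree $j+\ell$. By (B.2),
$$n^\sigma\,\nabla[\mathbb EU(\bar X)](\theta^*)\longrightarrow\Delta(\mu,\Lambda):=\sum_{(i,j)\in\mathcal I}\mathbb E\bigl[\langle u,Z\rangle^\ell q_{ij}(\mu,Z)\bigr].\tag{B.3}$$
Here $\Lambda=\operatorname{Cov}X$, $Z\sim\mathcal N(0,\Sigma)$, and $\Sigma=\vartheta'(\mu)\Lambda\vartheta'(\mu)^\top$. The convergence is uniform over distributions on a fixed compact convex subset of $O$.

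At $\mu=\mu_0$, the summands are homogeneous polynomials in $\Sigma$ of distinct degrees $(j+\ell)/2$. The summand for $(i_0,j_0)$ is nonzero at $\Sigma=uu^\top$. Since $\vartheta'(\mu_0)$ is onto, $\Delta(\mu_0,\cdot)$ is a nonzero polynomial in $\Lambda$.

*Step 3: the family.* Apply Corollary A.1 to $\vartheta$ minus its affine approximation at $\mu$. This gives
$$n\,\mathbb E[\vartheta(\bar X)-\theta^*]\longrightarrow b(\mu,\Lambda):=\tfrac12\,\mathbb E\,\vartheta''(\mu)[X-\mu,X-\mu].$$
The limit is linear in $\Lambda$. To see that $\vartheta''(\mu_0)\ne0$, take $y_1$ linear and nonzero, and take $y_2$ with $\nabla y_2(\theta)=\theta-\vartheta(\mu_0)$. Let $H$ be the Hessian of $\mu_0$ at its minimizer. By (B.1),
$$\vartheta'(\mu_0+sy_2)y_1=-(H+sI)^{-1}\nabla y_1,$$
which has nonzero derivative at $s=0$. Thus $b(\mu_0,\cdot)\not\equiv0$.

Nonzero polynomials have nowhere dense zero sets. We can therefore choose an arbitrarily small $\Lambda_0\succ0$ with $\Delta(\mu_0,\Lambda_0)\ne0$ and $b(\mu_0,\Lambda_0)\ne0$. Let $\rho_0$ have mean $\mu_0$ and covariance $\Lambda_0$, small enough that $\mathcal K\subset O$. Let $v$ be the direction of $-H^{-1}\Delta(\mu_0,\Lambda_0)$. For a small enough ball $\mathcal B$, claim (c) follows from (B.1), (B.3), continuity and $\sigma\le\alpha$.

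Assumptions 1–3 of [1] follow from ours. Their Assumption 4 requires a positive definite gradient covariance at $\theta^*$. It holds because $\Lambda\succ0$ and $x\mapsto\nabla x(\theta^*)$ is onto. Their Assumption 5 with exponent one requires $b\ne0$, which holds after shrinking $\mathcal B$. ∎

Next we reproduce this motion by changing the law of one observation. Let $\pi$ be the density of $\bar X$ under $P_\eta$. It is continuously differentiable and supported in $\mathcal K$. For $h\in\mathcal E$, let $\dot\pi$ be its derivative with respect to $\eta$ in direction $h$.

**Lemma B.2.** *For all large $n$ there is a continuous map $h_n:\mathcal B\to\mathcal E$ such that $h=h_n(\eta)$ satisfies $\|h\|\le C$ and*
$$\int x\,h(x)\rho_0(x)\,dx=\mathbb EU(\bar X)+\mathcal O(n^{-J/2}),\tag{B.4}$$
$$\dot\pi+\operatorname{div}(\pi U)=s\pi\quad\text{for a function }s\text{ with}\quad\int s^2\pi\le Cn^{-\kappa}.\tag{B.5}$$
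*All bounds are uniform in $\eta$.*

*Proof.* *Step 1: choice of $h$.* Let $W$ be the Taylor polynomial of $U$ of degree $J$ about $\mu$. Its coefficients are uniformly bounded. Let $\phi(z)=\mathbb Ee^{\mathrm i\langle z,X\rangle}$.

A monomial of degree at most $J$ in $\bar X$ is an average of products, each involving at most $J$ observations. In each product, relabel those observations so that they are among the first $J$. For $n\ge J$, independence then gives
$$\mathbb E\bigl[W(\bar X)e^{\mathrm in\langle z,\bar X\rangle}\bigr]=\phi(z)^{n-J}w(z),$$
$$w(z)=\mathbb E\bigl[\widetilde W(X_1,\dots,X_J)\,e^{\mathrm i\langle z,X_1+\dots+X_J\rangle}\bigr],$$
where $\widetilde W$ is a polynomial map with uniformly bounded real coefficients.

Near zero, $\mathrm i\langle z,w(z)\rangle/\phi(z)^{J-1}$ is a power series in $\mathrm iz$ with real coefficients and no constant term. Its coefficients of degree at most $J$ are uniformly bounded and continuous in $\eta$. Choose $h\in\mathcal E$ so that
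$$\chi(z):=\int e^{\mathrm i\langle z,x\rangle}h(x)\rho_0(x)\,dx$$
agrees with this series through degree $J$. This prescribes the moments of $h\rho_0$, so $h$ is bounded and continuous in $\eta$.

Comparing linear terms gives $\int xh\rho_0=w(0)=\mathbb EW(\bar X)$. Since $\|U(a)-W(a)\|\le C\|a-\mu\|^{J+1}$ on $\mathcal K$, Lemma A.1 gives (B.4).

*Step 2: an $L^1$ bound.* Put $\nu=\dot\pi+\operatorname{div}(\pi W)$. Its Fourier transform at $nz$ is
$$n\,\phi(z)^{n-J}R(z),\qquad R(z)=\phi(z)^{J-1}\chi(z)-\mathrm i\langle z,w(z)\rangle .$$
The Taylor coefficients of $R$ vanish through degree $J$, and its derivatives of order $J+1$ are uniformly bounded on the unit ball. Also $|R(z)|\le C(1+\|z\|)$ on $\mathbb R^M$. Hence $|R(z)|\le C\|z\|^{J+1}$ for all real $z$.

Uniformly in $\eta\in\mathcal B$, we also have
$$|\phi(z)|^2\le(1+c\|z\|^2)^{-1}.$$
For small $z$, this holds because the support is bounded and the covariances are uniformly positive definite. For large $z$, integration by parts gives $|\phi(z)|\le C/\|z\|$. On the remaining compact set of pairs $(\eta,z)$, the function $|\phi|$ is continuous and below one.

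Fourier inversion and the substitution $z=y/\sqrt n$ give, for large $n$,
$$\sup|\nu|\le Cn^{M+1}\int\|z\|^{J+1}(1+c\|z\|^2)^{-(n-J)/2}\,dz\le Cn^{(M+1-J)/2}.$$
The same order bounds $\int|\nu|$, since $\nu$ is supported in $\mathcal K$.

*Step 3: an $L^2$ bound.* Differentiating the convolution that defines $\pi$ gives
$$\dot\pi(a)=n\,\pi(a)\,\mathbb E\Bigl[\frac{h}{1+\eta}(X_1)\Bigm|\bar X=a\Bigr],$$
$$\nabla\pi(a)=n\,\pi(a)\,\mathbb E\bigl[\nabla\log\rho_\eta(X_1)\bigm|\bar X=a\bigr].$$
The exponent 5 in $\rho_0$ ensures that $\mathbb E\|\nabla\log\rho_\eta(X)\|^4\le C$. Thus $s$ in (B.5) is well defined, and Jensen's inequality gives $\int s^4\pi\le Cn^4$.

By the second identity, Cauchy–Schwarz and Lemma A.1,
$$\int\bigl|\operatorname{div}(\pi(U-W))\bigr|\le C\bigl(n^{-J/2}+n\cdot n^{-(J+1)/2}\bigr).$$
Together with Step 2, this gives $\int|s|\pi\le Cn^{(M+1-J)/2}$. Finally, Hölder's inequality gives
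$$\int s^2\pi\le\Bigl(\int|s|\pi\Bigr)^{2/3}\Bigl(\int s^4\pi\Bigr)^{1/3}\le Cn^{(M+5-J)/3}\le Cn^{-\kappa}.\qquad∎$$

**Proof of Theorem 1.** Let $\mathcal P=\{P_\eta:\eta\in\mathcal B\}$. We prove (1) with the supremum restricted to any closed ball $\mathcal B'\subseteq\mathcal B$ of positive radius, with $c$ depending on $\mathcal B'$.

We use Le Cam's two-point argument. Suppose two targets are at distance at least $r$, and the corresponding laws of the server's input have total variation distance at most $1/2$. Under one of the two laws, the error is at least $r/2$ with probability at least $1/4$. The MSE under that law is at least $r^2/16$.

*The second term of (1).* By Peano's theorem, the equation $d\eta/d\tau=h_n(\eta)$ has a $C^1$ solution starting at the center of $\mathcal B'$. Since $\|h_n\|\le C$, it exists and stays in $\mathcal B'$ for $0\le\tau\le\tau_0$, with $\tau_0$ independent of $n$. Along it, $d\mu/d\tau=\int xh\rho_0$. By (B.4), Lemma B.1(c) and $J>2\alpha$,
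$$\frac{d}{d\tau}\langle v,\theta^*\rangle\ge cn^{-\alpha}.\tag{B.6}$$

For a smooth function $g$ on $\mathbb R^D$, Lemma B.1(a) gives
$$\int g(S_n(a))\operatorname{div}(\pi U)(a)\,da=-\int\pi\,\langle\nabla g(S_n),S_n'U\rangle=0 .$$
So the finite signed measure $\operatorname{div}(\pi U)\,da$ has zero image under $S_n$. We may therefore replace $\dot\pi$ by $s\pi$ when integrating any bounded measurable function of $S_n$. Note also that $\int s\pi=0$.

Let $\psi$ be a measurable $[0,1]$-valued function of the server's input. Differentiate the product density, and make this replacement for each worker. We obtain
$$\frac d{d\tau}\mathbb E\psi=\mathbb E\Bigl[\psi\Bigl(\sum_{i=1}^ms(F_i)+\sum_{j=1}^p\frac h{1+\eta}(X_{0j})\Bigr)\Bigr].$$
The summands are independent and centered. By Cauchy–Schwarz and (B.5),
$$\Bigl|\frac d{d\tau}\mathbb E\psi\Bigr|\le C\sqrt{mn^{-\kappa}+p}.$$
Take $\tau=c\,(1+p+mn^{-\kappa})^{-1/2}$ with $c$ small. The input laws at times $0$ and $\tau$ then have total variation distance at most $1/2$. By (B.6), their targets differ by at least $c\tau n^{-\alpha}$. This gives the second term.

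*The first term of (1).* Move instead in a constant direction $h\in\mathcal E$ for which $\int xh\rho_0$ is the polynomial $\theta\mapsto-\langle v,\theta\rangle$. By (B.1), $d\langle v,\theta^*\rangle/d\tau\ge1/2$. Differentiating the density of all $N$ observations bounds their total variation distance by $C\tau\sqrt N$. Taking $\tau=c/\sqrt N$ gives the first term. The larger of the two terms is at least half their sum, which proves (1).

*A fixed distribution.* Suppose a sequence of rules is order-optimal at every $P_\eta$ with $\eta\in\mathcal B$. For each $n$, its MSE is continuous in $\eta$. The closed sets
$$\Bigl\{\eta\in\mathcal B:\ \sup_nN\,\mathbb E_{P_\eta}\|\tilde\theta-\theta^*\|^2\le r\Bigr\},\qquad r=1,2,\dots,$$
cover $\mathcal B$. By Baire's theorem, one of them contains a closed ball $\mathcal B'$ of positive radius.

Apply (1) on $\mathcal B'$, using $N\ge mn$ and $\kappa\ge2\alpha$. For all large $n$,
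$$r\ge\frac{c\,mn}{n^{2\alpha}(1+p)+m}=c\left(\frac{n^{2\alpha-1}(p+1)}m+\frac1n\right)^{-1}.$$
The right side is unbounded if $m/(n^{2\alpha-1}(p+1))$ is. This contradiction proves part 2. ∎

## Appendix C. The Upper Bound

Put $k=2\alpha-1$ and $L=4\alpha+4$. Let $\mathcal H$ be a Sobolev Hilbert space on the ball, of order high enough to embed continuously in $C^{L+k+3}(\Theta)$. By Assumption 1, the set $\mathcal F$ of all risks $F_Q$ is bounded and convex in $\mathcal H$.

We use $\mathbb R^d$-valued functionals of the form
$$\Phi(Q)=\int\Gamma(F_Q;x_1,\dots,x_r)\,dQ^{\otimes r}.\tag{C.1}$$
Here $\Gamma$ is twice continuously differentiable in its first argument, and $\Gamma$ and these two derivatives are bounded by some $B_0$ on $\mathcal F$.

Let $\nu$ be a difference of two distributions. Since $F_Q$ is linear in $Q$, the product rule gives directional derivatives $\Phi'(Q)[\nu]$ and $\Phi''(Q)[\nu,\nu]$. The first is the integral of a bounded function against $\nu$. The second is quadratic in $\nu$ and satisfies
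$$\|\Phi''(Q)[\nu,\nu]\|\le C(r+1)^2B_0 .\tag{C.2}$$

The next proof replaces $P$ by $\hat P$ one observation at a time, as in Jourdain and Tse [14].

**Lemma C.1.** *Let $\Phi$ have the form (C.1), with $\|\Phi(Q)\|\le A$ and $\|\Phi''(Q)[\nu,\nu]\|\le B$ for all $Q$ and $\nu$ as above. Then, for $p\ge1$,*
$$\mathbb E\|\Phi(\hat P)-\Phi(P)\|^2\le121\,A(A+B)/p .$$

*Proof.* Assume $A>0$ and put $E=\sqrt{A(A+B)}$. For $0<t\le1$, Taylor's formula on the segment from $Q$ to another distribution $Q'$ gives
$$\|\Phi'(Q)[Q'-Q]\|\le2A/t+Bt/2 .$$
The choice $t=A/(2E)$ bounds this by $5E$. By linearity, $\|\Phi'(Q)[\delta_x-P]\|\le10E$ for every point mass $\delta_x$.

Define the distributions
$$Q_j=\frac1p\sum_{l\le j}\delta_{X_{0l}}+\Bigl(1-\frac jp\Bigr)P,$$
so that $Q_0=P$ and $Q_p=\hat P$. Taylor's formula gives
$$\Phi(Q_j)-\Phi(Q_{j-1})=\frac1p\,\Phi'(Q_{j-1})[\delta_{X_{0j}}-P]+r_j,\qquad\|r_j\|\le\frac B{2p^2}.$$
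The linear terms are martingale differences. The root mean square of $\Phi(\hat P)-\Phi(P)$ is therefore at most $10E/\sqrt p+B/(2p)$. It is also at most $2A$. Since
$$\min\{2A,B/(2p)\}\le\sqrt{AB/p}\le E/\sqrt p,$$
it is at most $11E/\sqrt p$. ∎

**Lemma C.2.** *Uniformly in $P$, $\ \mathbb E\|\hat\beta-\beta_n(P)\|^2\le Cn^{-2\alpha}/(p+1)$.*

*Proof.* Put $G(F,\tilde F)=T_{\tilde F}(\vartheta(F))$. For $j\le k$, the evaluation map $(F,\theta)\mapsto\nabla^jF(\theta)$ is of class $C^{L+2}$ on $\mathcal H\times\operatorname{int}\Theta$. By Assumption 2 and the implicit function theorem, $G$ is of class $C^{L+2}$ near $\mathcal F\times\mathcal F$, with derivatives bounded on that set.

Let $A_j(F)$ be the $j$-linear Taylor coefficient of $G(F,\cdot)$ at $F$. We have $A_0=0$. If $k\ge3$, Taylor's formula in $\theta$ and the local Lipschitz continuity of $\vartheta$ give
$$G(F,\tilde F)=\nabla\tilde F(\vartheta(F))+\mathcal O(\|\tilde F-F\|^k).$$
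The first term is linear in $\tilde F$, so $A_j=0$ for $2\le j<k$. For every $k$, the term $A_1(F_Q)[\hat F-F_Q]$ has mean zero under $Q$.

We can thus write $\beta_n=\Phi_1+\Phi_2$, where
$$\Phi_1(Q)=\sum_{j=\max(k,2)}^{L-1}\mathbb E_Q\,A_j(F_Q)[\hat F-F_Q,\dots,\hat F-F_Q],$$
$$\|\Phi_2(Q)\|\le C\,\mathbb E_Q\|\hat F-F_Q\|^L\le Cn^{-2\alpha-2}.$$

Every $j$ in the sum has $\lceil j/2\rceil\ge\alpha$. By Lemma A.1, $\Phi_1$ has the form (C.1) with $r=L$ and $B_0\le Cn^{-\alpha}$. In particular $\|\beta_n\|\le Cn^{-\alpha}$, which settles the case $p=0$. For $p\ge1$, Lemma C.1 applies to $\Phi_1$ with $A,B\le Cn^{-\alpha}$.

By its definition, $\beta_n$ has the form (C.1) with $r=n$ and $B_0\le C$. So $\Phi_2=\beta_n-\Phi_1$ has this form with $r=\max(n,L)$ and $B_0\le C$. By (C.2), Lemma C.1 applies to $\Phi_2$ with $A\le Cn^{-2\alpha-2}$ and $B\le Cn^2$.

In both cases $A(A+B)\le Cn^{-2\alpha}$, and the claim follows. ∎

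**Proof of Theorem 2.** Put $R_i=\|\theta_i-\theta^*\|$. Strong convexity gives $R_i\le\|\nabla F_i(\theta^*)\|/\lambda$, so $\mathbb ER_i^2\le C/n$. In the same way, $\theta_0$ has MSE at most $C/(p+1)$. This proves (3) when $p\ge mn$ or $n<n_0$. Assume now that $p<mn$ and $n\ge n_0$.

Let $\lambda'=\min(\lambda,1)$. For some $C_1>0$ and all $t\in\Theta$, the Jacobian of $T_{F_i}$ is symmetric and satisfies
$$T_{F_i}'(t)\succeq(\lambda'-C_1\|t-\theta_i\|)I .$$
Set $\delta=\lambda'/(6C_1)$, and choose $n_0$ so that $\mathbb ER_i\le\delta/2$ for all $P$ and all $n\ge n_0$. By Chebyshev's inequality, the event $m^{-1}\sum_iR_i\le\delta$ fails with probability at most $C/(mn)$. Its complement contributes at most $C/(mn)$ to the MSE, since $\Theta$ is bounded.

On the event, $\theta^*$ is feasible in (2). Every feasible $t$ satisfies $m^{-1}\sum_i\|t-\theta_i\|\le3\delta$. Hence $\bar T'\succeq(\lambda'/2)I$ on the convex feasible set, and
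$$\frac{\lambda'}2\|\tilde\theta-\theta^*\|\le\|\bar T(\tilde\theta)-\bar T(\theta^*)\|\le2\|\bar T(\theta^*)-\hat\beta\| .$$

The vectors $T_{F_i}(\theta^*)$ are i.i.d., with mean $\beta_n(P)$ and norm at most $CR_i$. Thus
$$\mathbb E\|\bar T(\theta^*)-\beta_n(P)\|^2\le C/(mn).$$
Combining this with Lemma C.2 and $1/(mn)\le2/N$ proves (3). ∎

**Proof of Corollary 1.** Suppose $p+1=\Omega(m/n^{2\alpha-1})$. The second term of (3) is then both $\mathcal O(1/(mn))$ and at most $1/(p+1)$, so it is $\mathcal O(1/N)$. The Taylor summary of order $2\alpha-1$, padded with zeros to size $D$, gives statement 1. If the condition fails, part 2 of Theorem 1 refutes statement 1.

If $m$ is bounded by a power of $n$, choose $\kappa\ge2\alpha$ with $m\le n^\kappa$ for large $n$. Then (1) and (3) have the same order. ∎

**Proof of Corollary 2.** For $p=0$ and $m\asymp n^s$, the condition in Corollary 1 reads $2\alpha-1\ge s$. This holds exactly when $D\ge D_k$. ∎
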